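# CRITICAL EXPONENTS FOR THE EQUIVALENCE BETWEEN LOW-RANK TENSOR RECOVERY AND ITS SPECTRAL RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A low-rank tensor is usually recovered by penalizing the singular values of its unfoldings. For matrices, replacing the nuclear norm by a Schatten $p$-quasi-norm changes the required number of measurements only by a constant factor. We show that for tensors it can change that number from exponential to polynomial in the order $N$. For every tree format and every Schatten penalty with power weights, we determine the least number of linear measurements that makes the relaxation equivalent to the recovery problem, up to a power of the size of the tree. For tensor trains this number is polynomial in $N$ exactly when $p\le 2/3$, and no other choice of unfoldings permits a larger $p$. For the $n$-rank, a restricted isometry property of order proportional to the rank implies the equivalence exactly when $p\le 2/(N+1)$. The upper bounds come with an error bound for noisy data and inexact solutions. The lower bounds hold for every linear transformation.

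**Key words:** *low-rank tensor recovery; Schatten quasi-norm; null space property; restricted isometry property; tensor train*

**Mathematics Subject Classification:** *15A69, 90C26, 94A12*

## 1 Introduction

Compressed sensing recovers a sparse vector from few linear measurements by minimizing its $l_1$-norm [3]. The corresponding method for a matrix $W\in\mathbb R^{n\times n}$ of rank $r$ is

$$\min_X\ \|X\|_*\quad\text{s.t. }\mathcal A(X)=\mathcal A(W). \tag{NNM}$$

It succeeds under a restricted isometry property (RIP) [1, 17], and hence with $O(nr)$ Gaussian measurements [2]. Nonconvex penalties are also widely used, among them $l_p$ and Schatten $p$-quasi-norms [4, 21] and nuclear norms with increasing weights [10]. For vectors and matrices, a fixed $p<1$ does not improve the order of the number of measurements [5, 6].

For a tensor of order $N$ and side $n$, the standard relaxation minimizes the sum of the nuclear norms of the $N$ mode unfoldings [7]. Zhang and Huang [20] studied when it is equivalent to the low-$n$-rank recovery problem. They proposed a null space property, a goodness condition and an RIP condition, and asked for conditions that are also necessary.

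The tensor RIP is the most attractive of these, because for fixed $N$ it holds with $O(r^N+nr)$ Gaussian measurements [16]. However, Mu, Huang, Wright and Goldfarb [12] proved that the convex relaxation needs on the order of $rn^{N-1}$ Gaussian measurements. Thus the RIP theorem stated in [20] cannot hold for $N\ge3$; we return to this in Section 5. A balanced unfolding lowers the count to $O(r^{\lfloor N/2\rfloor}n^{\lceil N/2\rceil})$ [12], which is still exponential in $N$. Sums of nuclear norms have also been used for tensor trains [11]. Hard thresholding methods [16] use no penalty, but take the ranks as input.

This leaves a basic question. Which penalties on the singular values of the unfoldings are equivalent to rank minimization when there are few measurements? We answer it for the penalties

$$\sum_{j}j^{\,b-1}\sigma_j^{\,p},\qquad 0<p\le1\le b,$$

summed over the unfoldings of an arbitrary tree format. The answer is governed by the single number $q=2b/p-1$, which equals $1$ for the nuclear norm. Our main result, Theorem 4.5, gives the following numbers of measurements.

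| Format | Critical $q$ | Critical $p$ for $b=1$ | $q$ at least critical | $q$ below critical |
|---|---|---|---|---|
| $n$-rank, fixed $N$ | $N$ | $2/(N+1)$ | $nr+r^N$ | $nr+r^qn^{N-q}$ |
| Tensor train | $2$ | $2/3$ | $\mathrm{poly}(N)\,nr^2$ | exponential in $N$ |
| Balanced binary tree | $3$ | $1/2$ | $\mathrm{poly}(N)(nr+r^3)$ | exponential in $N$ |

For $q>1$ the relaxation is nonconvex. Our results concern its global and nearly global minimizers, and we do not claim a polynomial-time method for finding them.

The proofs build on several known ideas. The upper bounds combine hierarchical truncation [9, 13], the block argument of [3], nets of tensor cores as in [16], and an isometry condition at many scales in the spirit of [15]. The lower bounds use the classical trace argument from the theory of widths. They are related to the obstructions for convex penalties in [12, 14].

Section 2 introduces the model. Section 3 proves a null space property and an error bound. Section 4 determines the number of measurements, and Section 5 determines the order of RIP needed for the $n$-rank. Section 6 shows in three ways that the exponent $2/3$ is sharp. Conclusions are given in Section 7.

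## 2 Preliminaries

Let $\mathbf T=\mathbb R^{n\times\cdots\times n}$ be the space of tensors of order $N\ge3$, where $n\ge2$. We write $\|\cdot\|$ for the Frobenius and Euclidean norms, and set $h=\lfloor (N-1)/2\rfloor$.

**Definition 2.1.** A *format* is a tree with $E\geq1$ edges and an assignment of the $N$ modes to its vertices, such that every leaf receives a mode. If the vertex $v$ receives $j$ modes, we put $n_v=n^j$.

Deleting an edge $e$ splits the modes into two groups, and so defines an unfolding $\mathscr B_e(\mathcal X)$. Let $d_e$ be the smaller dimension of this matrix. Let $\sigma^e_1(\mathcal X)\ge\sigma^e_2(\mathcal X)\ge\cdots$ be its singular values, continued by zeros. Put

$$\Sigma_r=\{\mathcal X\in\mathbf T:\ \operatorname{rank}\mathscr B_e(\mathcal X)\le r\text{ for all }e\}.$$

A star with one mode at each leaf gives the $r$-$n$-rank tensors of [20]. A path with one mode at each vertex gives tensor trains [13]. A binary tree with one mode at each leaf gives the hierarchical format [9].

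Fix $0<p\le1\le b$, and define

$$F(\mathcal X)=\sum_e\sum_{j\ge1}j^{\,b-1}\sigma_j^e(\mathcal X)^p,\qquad F_r(\mathcal X)=\sum_e\sum_{j>r}j^{\,b-1}\sigma_j^e(\mathcal X)^p.$$

Given a linear transformation $\mathscr A:\mathbf T\to\mathbb R^M$, the spectral relaxation is

$$\min_{\mathcal X\in\mathbf T}\ F(\mathcal X)\quad\text{s.t. }\mathscr A(\mathcal X)=\mathscr A(\mathcal W). \tag{SR}$$

It does not involve $r$. For the star and $p=b=1$, it is the convex problem studied in [20].

**Definition 2.2.** We say that $\mathscr A$ *recovers* $\Sigma_r$ if every $\mathcal W\in\Sigma_r$ is the unique minimizer of (SR). The least $M$ for which such an $\mathscr A$ exists is denoted by $M^*(r)$.

Such an $\mathscr A$ is injective on $\Sigma_r$. Hence no other feasible tensor has all its ranks at most those of $\mathcal W$, and (SR) is equivalent to rank minimization in the sense of [20].

Throughout the paper,

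$$q=\frac{2b}p-1\ge1,\qquad \beta=\frac{pq}2=b-\frac p2,\qquad \theta=\frac1b+\frac1q .$$

Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $p$ and $b$. For $x\in\mathbb R_+^s$, Hölder's inequality and comparison with an integral give

$$\sum_{j\le s}j^{\,b-1}x_j^p\le s^\beta\|x\|^p,\qquad \sum_{j\le s}j^{\,b-1}\ge \frac{s^b}{b}. \tag{2.1}$$

For positive integers $s$ and $r$, define

$$Q(s)=\max_v\ n_v\prod_{e\ni v}\min\{s,d_e\},\qquad \Gamma(r)=\max_{s\ge r}\Big(\frac rs\Big)^qQ(s). \tag{2.2}$$

Thus $Q(s)$ is the size of the largest core at rank $s$. Directly from the definition,

$$\Gamma(k)\le (k/r)^q\,\Gamma(r)\qquad(k\ge r). \tag{2.3}$$

We will use the following known truncation estimate [9, 13].

**Lemma 2.3.** *For any $\mathcal Y$ and integers $s_e\ge0$, there is a tensor $\mathcal Y'$ with $\operatorname{rank}\mathscr B_e(\mathcal Y')\le s_e$ for all $e$ and*

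$$\|\mathcal Y-\mathcal Y'\|^2\le\sum_e\sum_{j>s_e}\sigma_j^e(\mathcal Y)^2 .$$

*Proof.* Root the tree. Let $P_e$ act on the modes below $e$ as the orthogonal projection onto the leading $\min\{s_e,d_e\}$ singular vectors of $\mathscr B_e(\mathcal Y)$. Apply these projections to $\mathcal Y$ in order of increasing depth. Any projection applied after $P_e$ acts on one side of $e$ only, so it cannot raise the rank at $e$. The estimate follows by induction from $\|\mathcal Y-P_e\mathcal Z\|^2\le\|\mathcal Y-P_e\mathcal Y\|^2+\|\mathcal Y-\mathcal Z\|^2$. □

## 3 Null Space Property and the Error Bound

### 3.1 Null space property

For matrices, the null space property says that the singular values of a null vector are not concentrated on the first few indices. The next lemma leads to a condition of this kind for (SR).

**Lemma 3.1.** *Let $F(\mathcal X)\le F(\mathcal W)+\upsilon$ with $\upsilon\ge0$, and put $\mathcal Y=\mathcal X-\mathcal W$. Then*

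$$F(\mathcal Y)\le2^{b+1}\big(Er^\beta\|\mathcal Y\|^p+F_r(\mathcal W)+\upsilon\big).$$

*Proof.* Mirsky's inequality gives $\sum_j(\sigma^e_j(\mathcal X)-\sigma^e_j(\mathcal W))^2\le\|\mathcal Y\|^2$. Apply $|x^p-y^p|\le|x-y|^p$ and (2.1) to the first $r$ singular values at each edge. This yields

$$F_r(\mathcal X)\le F_r(\mathcal W)+\upsilon+Er^\beta\|\mathcal Y\|^p .$$

By Weyl's inequality, $\sigma^e_{2j}(\mathcal Y)\le\sigma^e_{2j-1}(\mathcal Y)\le\sigma^e_j(\mathcal X)+\sigma^e_j(\mathcal W)$. Taking $p$-th powers and summing with weights over $j>r$, we obtain

$$F_{2r}(\mathcal Y)\le2^b\big(F_r(\mathcal X)+F_r(\mathcal W)\big).$$

Finally, $F(\mathcal Y)-F_{2r}(\mathcal Y)\le E(2r)^\beta\|\mathcal Y\|^p$ by (2.1). These three inequalities give the result. □

In particular, $\mathscr A$ recovers $\Sigma_r$ if $F(\mathcal Y)>2^{b+1}Er^\beta\|\mathcal Y\|^p$ for every nonzero $\mathcal Y\in Null(\mathscr A)$.

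### 3.2 Error bound

In the matrix case, such a condition is verified by cutting a null vector into blocks of equal rank. Doing this to one unfolding of a tensor gives no control of the other unfoldings. We use blocks whose ranks grow geometrically and are controlled at all edges at once. For $\ell>0$, set

$$\mathbf T_\ell=\Big\{\mathcal X:\ \sum_e\big(\operatorname{rank}\mathscr B_e(\mathcal X)\big)^b\le\ell^{\,b}\Big\}.$$

Then $\mathbf T_\ell+\mathbf T_{\ell'}\subset\mathbf T_{\ell+\ell'}$, and $\mathbf T_\ell\subset\Sigma_\ell$ for integer $\ell$.

**Lemma 3.2.** *Let $k>0$. Every $\mathcal Y$ is a finite sum $\sum_{i\ge0}\mathcal Y_i$ with $\mathcal Y_0\in\mathbf T_k$, $\mathcal Y_i\in\mathbf T_{2^{i+1}k}$, and*

$$\sum_{i\ge1}2^{iq/2}\|\mathcal Y_i\|\le C\,E^{(1-1/b)/2}\,k^{-q/2}F(\mathcal Y)^{1/p}.$$

*Proof.* Let $s_e(\tau)$ count the singular values of $\mathscr B_e(\mathcal Y)$ that exceed $\tau$, and put $m(\tau)=\sum_es_e(\tau)^b$. Let $k_i=2^ik$, and let $\tau_i$ be the least $\tau\ge0$ with $m(\tau)\le k_i^b$. The sequence $\tau_i$ is nonincreasing and eventually zero.

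If $\tau<\tau_i$, then $k_i^b<m(\tau)$. Therefore $\sum_{i:\tau_i>\tau}k_i^b\le2m(\tau)$. Integrating and using (2.1), we get

$$\sum_{i\ge0}k_i^b\tau_i^p\le2\int_0^\infty m(\tau)\,p\tau^{p-1}d\tau\le2b\,F(\mathcal Y). \tag{3.1}$$

Lemma 2.3, applied with the ranks $s_e(\tau_i)$, gives tensors $\mathcal Y^{(i)}\in\mathbf T_{k_i}$ which equal $\mathcal Y$ for large $i$. By Hölder's inequality, the total number of singular values in $(\tau_{l+1},\tau_l]$ is at most $\sum_es_e(\tau_{l+1})\le E^{1-1/b}k_{l+1}$. Hence

$$\|\mathcal Y-\mathcal Y^{(i)}\|\le\varepsilon_i:=\big(2E^{1-1/b}\big)^{1/2}\sum_{l\ge i}k_l^{1/2}\tau_l .$$

Put $\mathcal Y_0=\mathcal Y^{(0)}$ and $\mathcal Y_i=\mathcal Y^{(i)}-\mathcal Y^{(i-1)}$ for $i\ge1$. Then $\mathcal Y_i\in\mathbf T_{k_{i+1}}$ and $\|\mathcal Y_i\|\le2\varepsilon_{i-1}$. Exchanging the order of summation gives

$$\sum_{i\ge1}k_i^{q/2}\|\mathcal Y_i\|\le CE^{(1-1/b)/2}\sum_{l\ge0}k_l^{(q+1)/2}\tau_l .$$

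Since $(q+1)/2=b/p$ and $p\le1$, the last sum is at most $(\sum_lk_l^b\tau_l^p)^{1/p}$. Now apply (3.1). □

**Definition 3.3.** We say that $\mathscr A$ has the *graded RIP of level $k$* if

$$\|\mathscr A(\mathcal X)\|\ge\tfrac12\|\mathcal X\|\ \text{ on }\mathbf T_k,\qquad \|\mathscr A(\mathcal X)\|\le2\cdot2^{iq/2}\|\mathcal X\|\ \text{ on }\mathbf T_{2^ik}\ \ (i\ge0).$$

**Theorem 3.4.** *There is an integer $K=K(p,b)\geq1$ with the following property. Let $\mathscr A$ have the graded RIP of level $k\ge KE^\theta r$. Then for all $\mathcal W,\mathcal X\in\mathbf T$ and $\upsilon\ge0$ with $F(\mathcal X)\le F(\mathcal W)+\upsilon$,*

$$\|\mathcal X-\mathcal W\|\le C\|\mathscr A(\mathcal X)-\mathscr A(\mathcal W)\|+C\Big(\frac{F_r(\mathcal W)+\upsilon}{Er^\beta}\Big)^{1/p}. \tag{3.2}$$

*In particular, $\mathscr A$ recovers $\Sigma_r$.*

*Proof.* Decompose $\mathcal Y=\mathcal X-\mathcal W$ by Lemma 3.2. Since $\|\mathcal Y_0\|\le2\|\mathscr A(\mathcal Y_0)\|$,

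$$\begin{aligned}\|\mathcal Y\|&\le2\|\mathscr A(\mathcal Y)\|+\sum_{i\ge1}\big(\|\mathcal Y_i\|+2\|\mathscr A(\mathcal Y_i)\|\big)\\&\le2\|\mathscr A(\mathcal Y)\|+CE^{(1-1/b)/2}k^{-q/2}F(\mathcal Y)^{1/p}.\end{aligned}$$

We have $\theta q/2=1/p+(1-1/b)/2$. Raising to the power $p$ therefore gives

$$\|\mathcal Y\|^p\le2^p\|\mathscr A(\mathcal Y)\|^p+CK^{-\beta}\frac{F(\mathcal Y)}{Er^\beta},$$

with $C$ independent of $K$. Choose $K$ so that $2^{b+1}CK^{-\beta}\le1/2$. Inserting Lemma 3.1 and moving $\frac12\|\mathcal Y\|^p$ to the left proves (3.2). □

The estimate covers noisy data. If $\|y-\mathscr A(\mathcal W)\|\le\eta$ and $\mathcal X$ is $\upsilon$-optimal for $F$ under the constraint $\|y-\mathscr A(\mathcal X)\|\le\eta$, then the first term of (3.2) is at most $2C\eta$.

## 4 Number of Measurements

### 4.1 Gaussian transformations

We call $\mathscr A$ *Gaussian* if its matrix has independent normal entries with mean $0$ and variance $1/M$. For a cone $S\subset\mathbf T$, let

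$$w(S)=\mathbb E\sup\{\langle\mathcal G,\mathcal X\rangle:\ \mathcal X\in S,\ \|\mathcal X\|\le1\},$$

where $\mathcal G$ has independent standard normal entries. We use Gordon's inequalities, combined with Gaussian concentration, in the following form.

**Lemma 4.1** ([8])**.** *Let $\mathscr A$ be Gaussian and $u>0$. With probability at least $1-2e^{-u^2/2}$, all unit tensors $\mathcal X\in S$ satisfy*

$$\sqrt{M-1}-w(S)-u\le\sqrt M\,\|\mathscr A(\mathcal X)\|\le\sqrt M+w(S)+u .$$

**Lemma 4.2.** *(i) For every format and every integer $\ell\ge1$, we have $w(\Sigma_\ell)^2\le CE\log(2E)\,Q(\ell)$.*

*(ii) For tensor trains and $b=1$, we have $w(\mathbf T_\ell)^2\le Cn\ell\min\{\ell,n^h\}$.*

*Proof.* Root the tree, and consider a unit tensor with ranks $s_e\ge1$. For each edge, choose an orthonormal basis of the singular subspace on the modes below it. The basis for the edge above $v$ lies in the tensor product of $\mathbb R^{n_v}$ and the subspaces for the edges just below $v$. Its coefficients form a matrix $C_v$ with orthonormal columns. At the root, the coefficients of the tensor itself form a unit vector $C_v$. Each $C_v$ has $D_v=n_v\prod_{e\ni v}s_e$ entries.

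The tensor is a multilinear function $\Phi$ of the $C_v$. For arbitrary $C_v$, the norm of $\Phi$ is at most the product of their spectral norms.

Choose $\epsilon_v>0$ with $\sum_v\epsilon_v\le1/2$. In each spectral unit ball, take an $\epsilon_v$-net with at most $(3/\epsilon_v)^{D_v}$ points. Changing one argument at a time shows that the supremum of $\langle\mathcal G,\Phi\rangle$ over the balls is at most twice its maximum over the nets. The expected maximum of $L$ centered Gaussian variables of variance at most $1$ is at most $\sqrt{2\log L}$. So if at most $R$ rank vectors $(s_e)$ occur among the nonzero tensors of $S$, then

$$w(S)^2\le8\log R+8\max_{(s_e)}\sum_vD_v\log(3/\epsilon_v), \tag{4.1}$$

where $\epsilon_v$ may depend on the rank vector.

For (i), take $\epsilon_v=1/(2E+2)$, and use $D_v\le Q(\ell)$ and $R\le Q(\ell)^E$.

For (ii), write the ranks along the path as $s_1,\dots,s_{N-1}$, and put $s_0=s_N=1$. Let $m_v$ and $m_v'$ be the larger and the smaller of $s_{v-1},s_v$. Then $D_v=nm_vm_v'$ and $\sum_vm_v\le2\ell$. Also $m_v'\le n^{\min\{v-1,N-v\}}$, so $\sum_vm_v'\le\min\{2\ell,4n^h\}$. With $\epsilon_v=m_v/(4\ell)$,

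$$\sum_vD_v\log(3/\epsilon_v)=n\sum_vm_v'\,m_v\log\frac{12\ell}{m_v}\le12n\ell\min\{2\ell,4n^h\}.$$

Since $R\le2^\ell$, the claim follows from (4.1). □

**Lemma 4.3.** *Suppose that $M\ge128$ and $M\ge64\sup_{i\ge0}2^{-iq}w(\mathbf T_{2^ik})^2$. Then a Gaussian $\mathscr A$ has the graded RIP of level $k$ with probability at least $1-4e^{-M/128}$.*

*Proof.* Apply Lemma 4.1 to $\mathbf T_{2^ik}$ with $u=2^{iq/2}\sqrt M/8$. On unit tensors we get the upper bound $1+2^{iq/2}/4$. For $i=0$ we also get the lower bound $\sqrt{1-1/M}-1/4\ge1/2$. The failure probabilities sum to at most $2\sum_ie^{-2^iM/128}\le4e^{-M/128}$. □

### 4.2 Arbitrary transformations

A *coordinate tensor* has one entry equal to $1$ and all others equal to $0$. A combination of $r$ coordinate tensors lies in $\Sigma_r$ for every format.

**Lemma 4.4.** *Let $\mathbf L$ be spanned by $L$ coordinate tensors. Choose $r$ of them at random, in such a way that each is chosen with probability $r/L$. Let $\mathcal W$ be their combination with independent symmetric coefficients $\pm r^{-1/2}$. Suppose that $F(\mathcal W)\ge\lambda$ always, and that $F(\mathcal Z)\le\Lambda\|\mathcal Z\|^p$ on $\mathbf L$. If every such $\mathcal W$ is a minimizer of (SR), then*

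$$M\ge L(\lambda/\Lambda)^{2/p}.$$

*Proof.* Let $P$ be the orthogonal projection in $\mathbf L$ with kernel $\mathbf L\cap Null(\mathscr A)$. Its rank is at most $M$, so

$$\mathbb E\|P\mathcal W\|^2=\operatorname{trace}(P)/L\le M/L. \tag{4.2}$$

The tensor $P\mathcal W$ is feasible for (SR). Hence $\lambda\le F(P\mathcal W)\le\Lambda\|P\mathcal W\|^p$ always. Compare this with (4.2). □

We can now prove the main result.

**Theorem 4.5.** *For every format and every $r\ge1$,*

$$(bE)^{-2/p}\,\Gamma(r)\ \le\ M^*(r)\ \le\ CE\log(2E)\,\Gamma\big(\lceil E^\theta r\rceil\big). \tag{4.3}$$

*If $M$ is at least the right-hand side, then a Gaussian $\mathscr A$ recovers $\Sigma_r$ and satisfies (3.2) with probability at least $1-4e^{-M/128}$.*

By (2.3), the two sides of (4.3) differ by a factor that is polynomial in $E$ and independent of $n$ and $r$.

*Proof.* **Step 1: The upper bound.** Let $k=K\lceil E^\theta r\rceil$. By Lemma 4.2(i) and (2.2),

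$$\sup_{i\geq 0}2^{-iq}w(\mathbf T_{2^ik})^2\le CE\log(2E)\,\Gamma(k).$$

Apply (2.3), Lemma 4.3 and Theorem 3.4.

**Step 2: The lower bound.** Let $\mathscr A$ recover $\Sigma_r$. Fix $s\ge r$ and a vertex $v$ attaining $Q(s)$. For each edge $e\ni v$, put $u_e=\min\{s,d_e\}$, and select $u_e$ multi-indices for the modes in the branch beyond $e$. Let $\mathbf L$ be spanned by the coordinate tensors whose multi-index in every branch is a selected one. Then $\dim\mathbf L=Q(s)$. A tensor in $\mathbf L$ has rank at most $u_e$ at $e$ and at every edge beyond $e$. By (2.1), we may take $\Lambda=Es^\beta$.

If all $u_e\le r$, then $\mathbf L\subset\Sigma_r$, and injectivity gives $M\ge Q(s)$.

Otherwise, fix $f\ni v$ with $u_f>r$. We claim that

$$d_f\le n_v\prod_{e\ni v,\ e\ne f}d_e .$$

If each $d_e$ in the product is the dimension of the branch beyond $e$, then the right-hand side is one of the two dimensions of $\mathscr B_f$. If not, some $d_e$ is the dimension of the complement of its branch. That complement contains the branch beyond $f$, so $d_e\ge d_f$. This proves the claim.

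It follows that $u_f\le n_v\prod_{e\ni v,\,e\ne f}u_e$. Thus $\mathscr B_f$ identifies $\mathbf L$ with a full matrix space having $u_f>r$ rows and at least as many columns. Choose uniformly $r$ positions in distinct rows and distinct columns. The resulting $\mathscr B_f(\mathcal W)$ has $r$ singular values equal to $r^{-1/2}$, so we may take $\lambda=r^\beta/b$. Lemma 4.4 gives

$$M\ge(bE)^{-2/p}(r/s)^qQ(s).$$

Maximizing over $s$ completes the proof. □

**Corollary 4.6.** *(i) For the $n$-rank and $r\le n$, with constants depending also on $N$,*

$$M^*(r)\asymp nr+r^N+r^qn^{N-q}.$$

*(ii) For tensor trains and $r\le n^h$,*

$$\begin{cases}M^*(r)\le CN^{1+2\theta}(\log N)\,nr^2,& q\ge2,\\ M^*(r)\ge cN^{-2/p}\,r^q\,n^{1+h(2-q)},&q<2.\end{cases}$$

*(iii) For the complete binary tree with $N=2^j$ leaves and $r\le n^{N/4}$,*

$$\begin{cases}M^*(r)\le CN^{1+3\theta}(\log N)\,(nr+r^3),& q\ge3,\\ M^*(r)\ge cN^{-2/p}\,r^q\,n^{N(3-q)/4},&q<3.\end{cases}$$

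*Proof.* In (i), $Q(s)=\max\{ns,s^N\}$ for $s\le n$, and $Q$ is constant for $s\ge n$. In (ii), $Q(s)\le ns^2$, with equality at $s=n^h$. In (iii), $Q(s)\le\max\{ns,s^3\}$, and a child of the root gives $Q(s)\ge s^3$ at $s=n^{N/4}$. Apply Theorem 4.5. □

**Remark:** For $p=1$, the function $F$ is a difference of two convex functions, since it is a linear combination of Ky Fan norms. Also $\theta\to0$ as $b\to\infty$. So for each $\epsilon>0$, one such function, chosen without knowledge of $r$, recovers all tensor trains of rank $r$ from $O_\epsilon(N^{1+\epsilon}nr^2)$ measurements. The parameter count is $Nnr^2$.

## 5 Restricted Isometry Property

In this section the format is the star, and constants may depend also on $N$ and on a fixed $\delta\in(0,3/4]$. As in [16, 20], let $\alpha_m$ be the least nonnegative number such that

$$(1-\alpha_m)\|\mathcal X\|^2\le\|\mathscr A(\mathcal X)\|^2\le(1+\alpha_m)\|\mathcal X\|^2\qquad(\mathcal X\in\Sigma_m).$$

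Let $m^*(r)$ be the least $m$ such that, for every $n$, each $\mathscr A$ with $\alpha_m\le\delta$ recovers $\Sigma_r$. If there is no such $m$, put $m^*(r)=\infty$. For matrices, an order proportional to $r$ suffices [1]. For tensors there are three regimes.

**Theorem 5.1.** *(i) If $q\ge N$, then $m^*(r)\asymp r$.*

*(ii) If $N-1\le q<N$, then $m^*(r)\asymp r^{q/\rho}$, where $\rho=N-(N-1)(N-q)$. Here $q/\rho>1$.*

*(iii) If $q<N-1$, then $m^*(r)=\infty$ for every $r\ge1$.*

*Proof.* **Step 1: Sufficiency.** Let $q\ge N-1$, and put

$$\bar q=\min\{q,N\},\qquad\bar\rho=N-(N-1)(N-\bar q),\qquad k=K\lceil N^\theta r\rceil .$$

Note that $\bar q-\bar\rho=(N-2)(N-\bar q)\ge0$. Suppose that $m^{\bar\rho}\ge2^Nk^{\bar q}$ and $\alpha_m\le3/4$. We verify the graded RIP of level $k$. Since $m\ge k$, the lower bound holds, and so does the upper bound whenever $2^ik\le m$.

Let $\ell=2^ik>m$ and $\mathcal X\in\Sigma_\ell$. In suitable orthonormal bases, $\mathcal X$ is supported on a cube of side at most $\ell$. We can split it into mutually orthogonal members of $\Sigma_m$ in two ways. The first cuts the cube into at most $\lceil\ell/m\rceil^N$ smaller boxes. The second fixes $N-2$ indices and groups the singular values of each remaining matrix, which gives at most $\ell^{N-2}\lceil\ell/m\rceil$ terms. The smaller number $J$ of terms satisfies

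$$J\le2^N\min\Big\{\frac{\ell^N}{m^N},\frac{\ell^{N-1}}m\Big\}\le2^N\frac{\ell^{\bar q}}{m^{\bar\rho}}\le\Big(\frac\ell k\Big)^q .$$

The middle inequality bounds a minimum by a weighted geometric mean. By the Cauchy–Schwarz inequality,

$$\|\mathscr A(\mathcal X)\|^2\le\tfrac74J\|\mathcal X\|^2\le4\cdot2^{iq}\|\mathcal X\|^2.$$

Theorem 3.4 now gives the upper bounds in (i) and (ii).

**Step 2: Necessity.** Suppose that the order $m$ suffices. By Lemmas 4.1 and 4.2(i), for every $n$ there is a transformation with $\alpha_m\le\delta$ and $M\le C(m^N+nm)$. Corollary 4.6(i) implies

$$nr+r^qn^{N-q}\le C(m^N+nm)\qquad\text{for all }n\ge\max\{r,2\}.$$

Letting $n\to\infty$ shows that $q\ge N-1$ and $r\le Cm$. This proves (iii) and completes (i). For (ii), take $n=\max\{2,r,m^{N-1}\}\asymp m^{N-1}$. We obtain $r^qm^{(N-1)(N-q)}\le Cm^N$, that is, $m^\rho\ge cr^q$. □

**Remark:** For $b=1$, the two thresholds are $p=2/(N+1)$ and $p=2/N$. The nuclear norm falls under (iii), so Theorem 5.5 of [20] fails for $N\ge3$. Its proof applies the tensor RIP to tensors that are known to have low rank in only one unfolding. Theorem 5.1(i) identifies the penalties for which an RIP theorem with order proportional to $r$ does hold.

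## 6 Sharpness of the Exponent 2/3

From now on $b=1$, so $F$ is a sum of $p$-th powers of Schatten quasi-norms $\|\cdot\|_p$, and $2-q=3-2/p$. We first remove the polynomial gap in Theorem 4.5 for tensor trains.

**Theorem 6.1.** *Let $k=N^{2/(2-p)}r$, and suppose that $r\le n^{h/2}$ and $k\le n^h$. For tensor trains, with constants depending only on $p$,*

$$M^*(r)\asymp\begin{cases}N^{4/(2-p)}\,nr^2,&0<p\le2/3,\\ N^{2/p}\,r^{2/p-1}\,n^{1+h(3-2/p)},&2/3<p\le1.\end{cases}$$

*Proof.* The asserted quantity equals $\max\{ns^2(k/s)^q:\ s\in\{k,n^h\}\}$.

**Step 1: The upper bound.** Here $\theta=2/(2-p)$. Theorem 3.4 at level $Kk$, together with Lemmas 4.2(ii) and 4.3, gives

$$M^*(r)\le C\sup_{\ell\ge k}\,(k/\ell)^q\,n\ell\min\{\ell,n^h\}.$$

Since $q\ge1$, the supremum is attained at $\ell=k$ or at $\ell=n^h$.

**Step 2: A subspace with few large ranks.** If $N$ is even, fix the last index. Read $(i_1,\dots,i_h)$ and $(i_{2h+1},\dots,i_{h+2})$ as base-$n$ integers in $[0,n^h)$, with the first digit most significant. A position in the tensor is then a triple $(x,i_{h+1},x')$.

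Put $g=\lfloor n^h/r\rfloor$. Let $t$ be either $\lfloor k/r\rfloor$ or $g$, and put $s=rt$. Then $t\le g$, and $s$ lies in $[k/2,k]$ or in $[n^h/2,n^h]$, respectively. Define

$$I=\{ag+y:\ 0\le a<r,\ 0\le y<t\}.$$

Let $\mathbf L$ consist of the tensors supported on positions with $x,x'\in I$. Its dimension is $ns^2$.

The set $I$ consists of $r$ intervals of length $t$. Its members therefore have at most $2r+s\,n^{j-h}$ different prefixes of length $j$. For $j\le h$, this bounds the rank at the $j$-th edge from either end of the first $2h+1$ modes. The additional edge for even $N$ has rank at most $1$. Summing a geometric series and using $Nr^\beta=k^\beta$, we find

$$F(\mathcal Z)\le C(Nr^\beta+s^\beta)\|\mathcal Z\|^p\le Cs^\beta\|\mathcal Z\|^p\qquad(\mathcal Z\in\mathbf L).$$

**Step 3: A random tensor of rank $r$.** Choose independently and uniformly $y,y'\in\{0,\dots,t-1\}$, $a_0\in\{0,\dots,r-1\}$ and a middle index $i$. Take the $r$ positions

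$$\big(ag+y,\ i,\ ((a+a_0)\bmod r)\,g+y'\big),\qquad0\le a<r.$$

Each position of $\mathbf L$ is chosen with probability $r/(ns^2)$.

If $h/2\le j\le h$, then $n^{h-j}\le g$. So the numbers $ag+y$ have distinct prefixes of length $j$. The third components are also distinct. Hence the $j$-th unfolding of the tensor $\mathcal W$ in Lemma 4.4 has $r$ singular values equal to $r^{-1/2}$. There are at least $h/2\ge N/8$ such $j$, so $F(\mathcal W)\ge k^\beta/8$.

Lemma 4.4 gives $M^*(r)\ge c\,ns^2(k/s)^q$ for both choices of $s$. □

Thus $M^*(r)\asymp N^3nr^2$ at $p=2/3$. Next, we show that no other choice of unfoldings, nested or not, allows a larger exponent.

**Theorem 6.2.** *Let $2/3<p\le1$. In (SR), replace $F$ by $\sum_S\omega_S\|\mathcal X_S\|_p^p$, where $\mathcal X_S$ runs over the unfoldings for all bipartitions of the modes, and the weights $\omega_S\ge0$ are not all zero. If every coordinate tensor is recovered, then*

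$$M\ge n^{1+h(3-2/p)}.$$

*Proof.* Let $\mathbf L=\mathbf T$ if $N$ is odd. If $N$ is even, let $\mathbf L$ be the subspace obtained by fixing the last index. Then $\dim\mathbf L=n^{2h+1}$, and every unfolding of a tensor in $\mathbf L$ has rank at most $n^h$. The proof of Lemma 4.4 uses no other property of $F$ than the two stated bounds. Apply it with $r=1$, $\lambda=\sum_S\omega_S$ and $\Lambda=\lambda n^{h\beta}$. □

For example, when $n=2$ and $N=201$, every weighted sum of nuclear norms of unfoldings needs at least $2^{101}$ measurements, however they are designed.

Finally, the same threshold holds for all recovery methods when the tensors are only approximately of low rank. For $0<p<2$ and the tensor train format, let

$$\mathbf K_p=\{\mathcal W:\ \|\mathscr B_e(\mathcal W)\|_p\le1\text{ for all }e\}.$$

Such classes model compressible tensors in approximation theory [18] and bounded entanglement in physics [19]. By Lemma 2.3, every member of $\mathbf K_p$ lies within $\sqrt N\,r^{1/2-1/p}$ of $\Sigma_r$. So for every $p<2$, polynomially many parameters describe it to any fixed accuracy. Polynomially many measurements, however, suffice only for $p\le2/3$.

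**Theorem 6.3.** *(i) If $p\le2/3$ and $0<\varepsilon\le1$, then $O(N^3n\varepsilon^{-2})$ linear measurements suffice to reconstruct every $\mathcal W\in\mathbf K_p$ with error at most $\varepsilon$.*

*(ii) Let $p>2/3$ and $\bar p=\min\{p,1\}$. If $M\le\frac14n^{1+h(3-2/\bar p)}$, then for every $\mathscr A$ and every map $\Delta:\mathbb R^M\to\mathbf T$,*

$$\sup_{\mathcal W\in\mathbf K_p}\|\mathcal W-\Delta(\mathscr A(\mathcal W))\|>\frac16 .$$

*Proof.* The classes $\mathbf K_p$ increase with $p$.

For (i), we may take $p=2/3$. By Lemmas 4.2(ii) and 4.3, $O(N^3nr^2)$ measurements give the graded RIP of level $KN^{3/2}r$. Since $F_r(\mathcal W)\le E$, Theorem 3.4 shows that (SR) has error at most $C/r$. Take $r=\lceil C/\varepsilon\rceil$.

For (ii), we may take $p\le1$. Let $\mathbf L$ be as in Theorem 6.2, and let $P$ be as in Lemma 4.4. By (4.2), some coordinate tensor $\mathcal W\in\mathbf L$ satisfies $\|P\mathcal W\|^2\le n^{-hq}/4$. Then $\mathcal Y=\mathcal W-P\mathcal W$ lies in $Null(\mathscr A)$ and has norm at least $1/2$. By the $p$-triangle inequality and (2.1),

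$$\|\mathscr B_e(\mathcal Y)\|_p^p\le1+n^{h\beta}\|P\mathcal W\|^p\le2\qquad\text{for all }e.$$

The two tensors $\pm2^{-1/p}\mathcal Y$ belong to $\mathbf K_p$ and have the same measurements. One of them is therefore reconstructed with error at least $2^{-1-1/p}>2^{-5/2}>1/6$. □

## 7 Conclusions

We have determined when a Schatten penalty with power weights is equivalent to low-rank tensor recovery with few measurements. The criterion is that its exponent $q$ be at least the rate at which the largest core grows with the rank. This rate is $1$ for matrices, which explains the success of the nuclear norm there. It is $2$ for tensor trains, $3$ for balanced binary trees and $N$ for the $n$-rank.

Two questions remain open. The first is to find measurements for which the relaxation at the critical exponent can be solved efficiently. The second is to find the analogue of (2.2) for families of unfoldings that do not come from a tree.
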